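# NEWTON'S METHOD AT FIRST ORDER SINGULAR POINTS WITHOUT THE FREDHOLM HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ be a root of a smooth map $F$ between real Banach spaces, and assume that $\|F'(x^*+tv)^{-1}\|=O(1/t)$ as $t\downarrow0$ for some null vector $v$ of $F'(x^*)$. If $F'(x^*)$ is Fredholm, Newton's method is known to converge with ratio $\frac12$ from a cone about $v$. We show that, in separable Hilbert space, closed range is the exact condition on $F'(x^*)$ for this theorem. Whenever it fails, some quadratic map with the same derivative satisfies the assumption and has unbounded Newton iterates for a residual set of initial points in the cone. We then give a modified method which needs no hypothesis on the range. From a cone about $v$ it converges linearly in every Banach space, superlinearly in every reflexive space, and with order greater than one if the range is closed. For methods built from a bounded number of evaluations and linear solves per step, neither of the first two conclusions can in general be improved to the next.

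## 1. Introduction.

Let $E_1$ and $E_2$ be real Banach spaces. Let $F$ map a neighborhood of $x^*\in E_1$ into $E_2$, with $F(x^*)=0$ and with $F''$ Lipschitz continuous. We are concerned with the Newton iterates

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k),\qquad k=0,1,\cdots, \tag{1.1}$$

when $F'(x^*)$ has a nontrivial null space $N$. We call $x^*$ a *first order* singular root if, for some unit vector $v\in N$,

$$\|F'(x^*+tv)^{-1}\|=O(1/t)\quad\text{as } t\downarrow 0. \tag{1.2}$$

Initial points will be taken from the cones

$$W(\rho,\theta)=\{x^*+t(v+z)\mid 0<t<\rho,\ \|z\|<\theta\}. \tag{1.3}$$

The convergence theory of Reddien [16], Decker and Kelley [4], and Decker, Keller and Kelley [3] takes $F'(x^*)$ to be a Fredholm operator of index zero. Condition (1.2) is then the hypothesis of [3, Theorem 5.21] with $d=1$, and the iterates converge from a cone (1.3) with ratio $\frac12$. Under further hypotheses, longer steps give an order greater than one [3, § 7], [9]. In finite dimensions the theory has been extended to larger domains of convergence [5], to nonisolated roots [6], and to other forms of acceleration [2], [8], [12], [13].

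In all of this work the range of $F'(x^*)$ is closed, so that the error splits into a slow component in $N$ and a rapidly decaying remainder. The range is not closed in problems such as bifurcation from the essential spectrum, or critical equations on an infinite lattice. There the error has components at every intermediate speed. Particular equations of this kind have been treated, such as that for the square root of a sectorial operator [1]. Regularized Newton methods for ill-posed problems also allow a nonclosed range, but their rates rest on source conditions for the initial error [7]. We know of no earlier result which assumes only (1.2). This paper determines which parts of the theory in [3] remain true under that assumption.

In § 2 we replace the splitting of the space by a family of commuting operators. In § 3 we show that the ratio $\frac12$ persists if the range is closed. It also persists, whatever the range, for gradient maps on Hilbert space whose derivative is positive along the ray in (1.2).

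In § 4 we prove a converse in separable Hilbert space. Take *any* operators $F'(x^*)$ and $F''(x^*)(v,\cdot)$ compatible with (1.2), the first having nonclosed range. They belong to a quadratic map whose Newton iterates are unbounded for a residual set of initial points in every small cone. Thus the closed range hypothesis cannot be removed at any such operator, not even a nonnegative self-adjoint one with $\dim N=1$.

In § 5 we show that the root can nevertheless always be computed. A modified method with two derivative evaluations per step converges linearly from a cone under (1.2) alone. It converges Q-superlinearly if $E_1$ is reflexive, and with R-order at least $6/5$ if the range is closed. In § 6 we show that these three regimes are distinct for a class of methods which includes ours and those of [3, § 7]. There is a problem in Hilbert space for which no method of the class attains an order greater than one from a cone. There is a problem in $\ell^\infty$ for which none is superlinear. Two examples are given in § 7. The higher order singularities of [3] are not treated here.

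## 2. $F'(x)^{-1}$ without a closed range.

In §§ 2–5 we take $x^*=0$. We write $A=F'(0)$, $B=F''(0)$ and $C=B(v,\cdot)$, and $\mathcal R$ denotes the range. Since $F'(sv)=A+sC+O(s^2)$, condition (1.2) is equivalent to

$$Av=0,\qquad \|(A+sC)^{-1}\|\le M/s\quad (0<s\le\bar t) \tag{2.1}$$

for some $M$ and $\bar t$. If $A$ is Fredholm of index zero, (2.1) holds exactly when $Cw\notin\mathcal R(A)$ for all nonzero $w\in N$. Sufficiency follows from [3, Theorem 2.6]. For necessity, note that $Cw=Aw'$ gives $(A+sC)(w-sw')=-s^2Cw'$.

The letter $c$ denotes a constant which may change from line to line. For $0<s\le \bar t$ and $y\in E_2$ we define

$$J_s=s(A+sC)^{-1}C=I-(A+sC)^{-1}A,\qquad |y|_s=\|(A+sC)^{-1}y\|. \tag{2.2}$$

The operators $J_s$ are uniformly bounded and equal the identity on $N$. By the resolvent identity they commute, and

$$rJ_s(I-J_r)=sJ_r(I-J_s),\qquad I-J_s=(I-J_r)\bigl(I+(r/s-1)J_s\bigr). \tag{2.3}$$

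The last factor in (2.3) equals $(A+sC)^{-1}(A+rC)$. Hence

$$|y|_s\le \frac Ms\|y\|,\qquad |Ax|_s=\|(I-J_s)x\|,\qquad |y|_s\le c\,\frac rs\,|y|_r\quad(s\le r). \tag{2.4}$$

**LEMMA 2.5.** *There are $\bar\rho,\bar\theta>0$ with the following property. Let $0<s\le\bar\rho$ and $V_s=\{x\mid \|x-sv\|\le\bar\theta s\}$. Then $\|(A+sC)^{-1}F'(x)-I\|\le\frac12$ on $V_s$, and for $x,x'\in V_s$ and $y\in E_2$,*

$$\tfrac23|y|_s\le\|F'(x)^{-1}y\|\le2|y|_s,\qquad \tfrac12\|x-x'\|\le|F(x)-F(x')|_s\le\tfrac32\|x-x'\|. \tag{2.6}$$

*Proof.* On $V_s$ we have $\|F'(x)-A-sC\|\le c(\bar\theta+s)s$, so (2.1) gives the first assertion. The Banach lemma, and integration along the segment from $x$ to $x'$, give (2.6). □

We put $D=I-J_{\bar t}$ and let $X$ be the closure of $\mathcal R(D)$. The next lemma is the classical ergodic theorem for pseudo-resolvents [18, Chap. VIII].

**LEMMA 2.7.** *If $E_1$ is reflexive, then $E_1=N\oplus X$. As $s\to0$, $J_s$ converges strongly to the projection $P$ onto $N$ parallel to $X$.*

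*Proof.* By (2.3), $\|J_sD\|\le cs$. Hence $J_s\to0$ strongly on $X$, while $J_s=I$ on $N$. Given $x$, let $x'$ be a weak cluster point of $J_sx$ as $s\to0$. From $AJ_s=sC(I-J_s)$ we get $x'\in N$. By (2.3), $x-J_sx\in\mathcal R(D)$, so $x-x'\in X$. □

In this situation $PJ_s=J_sP=P$, and $\mathcal R(A)$ is closed exactly when $A$ is bounded below on $X$.

**LEMMA 2.8.** *Let $E_1$ be reflexive and put $G_s=J_s(I-J_s)$. If $\mathcal R(A)$ is not closed, then $\limsup_{s\to0}\|G_s\|\ge\frac14$.*

*Proof.* Suppose $\|G_s\|\le\gamma<\frac14$ for all small $s$. Define $S_s=(2J_s-I)(I-4G_s)^{-1/2}$ by the binomial series. These operators commute, depend continuously on $s$, and satisfy $S_s^2=I$. Thus $(S_s-S_r)(S_s+S_r)=0$, and the second factor is invertible for $r$ near $s$. It follows that $S_s$ is constant. Letting $s\to0$ in the strong topology gives $S_s=2P-I$.

Now take unit vectors $e_n\in X$ with $Ae_n\to0$. For fixed $s$, (2.2) gives $J_se_n-e_n\to0$, and hence $S_se_n-e_n\to0$. This contradicts $S_se_n=-e_n$. □

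## 3. Newton's method.

Taylor's theorem gives

$$F'(x)x-2F(x)=-Ax+O(\|x\|^3). \tag{3.1}$$

For $x_0=t(v+z_0)$ we write the Newton iterates as

$$x_k=t_k(v+z_k),\qquad t_k=2^{-k}t,\qquad \delta_k=z_{k+1}-z_k, \tag{3.2}$$

and we set $\kappa=t+\|z_0\|$. Suppose $t\le\bar\rho$ and $\|z_k\|\le\bar\theta$. Then $x_{k+1}$ is defined. Since $2x_{k+1}-x_k=t_k\delta_k$, (3.1) gives $F'(x_k)\delta_k=-Az_k+O(t_k^2)$. Therefore

$$\|\delta_k\|\le c\bigl(\|(I-J_{t_k})z_k\|+t_k\bigr), \tag{3.3}$$

$$t_k^{-1}Az_{k+1}+C\delta_k+B(z_k,\delta_k)=O(t_k). \tag{3.4}$$

Part (i) of the next theorem is known in the Fredholm case [3], [5], [16]. We include it because § 4 proves its converse.

**THEOREM 3.5.** *Assume (1.2) and one of the following:*

(i) *$\mathcal R(A)$ is closed;*

(ii) *$E_1=E_2$ is a Hilbert space, $F$ is a gradient, and $F'(tv)$ is positive for small $t>0$.*

*Then for $\rho,\theta$ sufficiently small and $x_0\in W(\rho,\theta)$, all Newton iterates are defined and $\|x_{k+1}\|/\|x_k\|\to\frac12$.*

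*Proof.* It suffices to show that $z_k$ stays small and that $\delta_k\to0$.

In case (i), $\|(I-J_s)z\|\le c\operatorname{dist}(z,N)\le c\|Az\|$. As long as $\|z_k\|\le\bar\theta$, (3.3) and (3.4) give $\|Az_{k+1}\|\le ct_k$. Hence $\|\delta_0\|\le c\kappa$ and $\|\delta_k\|\le ct_k$ for $k\ge1$. For small $\kappa$, induction gives $\|z_k\|\le c\kappa$ for all $k$.

In case (ii), put

$$\alpha(z)=\langle Az,z\rangle/\bar t,\qquad \gamma(z)=\langle Cz,z\rangle,\qquad \beta(z)=\langle B(z,z),z\rangle.$$

Then $\alpha\ge0$. After decreasing $\bar t$ we also have $\alpha(z)+\gamma(z)\ge\mu\|z\|^2$ for some $\mu>0$. The trilinear form $\langle B(\cdot,\cdot),\cdot\rangle$ is symmetric, so

$$\begin{aligned}2\langle C\delta_k,z_{k+1}\rangle&=\gamma(z_{k+1})-\gamma(z_k)+\gamma(\delta_k),\\ 3\langle B(z_k,\delta_k),z_{k+1}\rangle&=\beta(z_{k+1})-\beta(z_k)-\beta(\delta_k).\end{aligned}$$

Let $\mathcal E=\alpha+\frac12\gamma+\frac13\beta$. Take the inner product of (3.4) with $z_{k+1}$, and use $t_k\le\bar t/2$ and $\alpha(\delta_k)\le2\alpha(z_k)+2\alpha(z_{k+1})$. This gives

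$$\mathcal E(z_{k+1})-\mathcal E(z_k)\le-\tfrac\mu2\|\delta_k\|^2+\tfrac13\beta(\delta_k)+ct_k. \tag{3.6}$$

By (3.3) there is $\theta_1\in(0,\bar\theta]$ such that $\|z_k\|\le\theta_1$ and $t\le\theta_1$ imply

$$\tfrac13\beta(\delta_k)\le\tfrac\mu4\|\delta_k\|^2,\qquad \mathcal E(z_{k+1})\ge\tfrac\mu4\|z_{k+1}\|^2.$$

If $z_0,\dots,z_k$ have norm at most $\theta_1$, summing (3.6) yields $\|z_{k+1}\|^2+\sum_{i\le k}\|\delta_i\|^2\le c\kappa$. For small $\kappa$ this holds for all $k$, by induction. □

## 4. Divergence when the range is not closed.

In this section $E_1$ is a separable Hilbert space. We are given bounded operators $A,C$ and a unit vector $v$ satisfying (2.1). Put

$$\ell(x)=\langle Px,v\rangle,\qquad Z=\ker\ell,\qquad \Omega=\{x\mid 0<\ell(x)<\bar t\}.$$

The set $\Omega$ contains every sufficiently small cone (1.3).

Let $N^\perp$ be the space of bounded functionals vanishing on $N$. A symmetric bilinear map is of *finite type* if it is a finite sum of maps

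$$(x,y)\mapsto\bigl(\xi(x)\eta(y)+\eta(x)\xi(y)\bigr)e,\qquad \xi,\eta\in N^\perp,\quad e\in X.$$

Let $\mathcal Q$ be the norm closure of the maps of finite type. For $Q\in\mathcal Q$ define

$$F_Q(x)=Ax+\ell(x)Cx-\tfrac12\ell(x)^2Cv+\tfrac12CQ(x,x). \tag{4.1}$$

Then $F_Q(0)=0$ and $F_Q'(tv)=A+tC$, so every $F_Q$ satisfies (1.2).

**THEOREM 4.2.** *Suppose $\mathcal R(A)$ is not closed. For each $Q$ in a residual subset of $\mathcal Q$, there is a residual set of $x_0\in\Omega$ for which the Newton iterates of $F_Q$ are all defined and form an unbounded sequence.*

Together with Theorem 3.5(i), this gives

**COROLLARY 4.3.** *Let $E_1$ be a separable Hilbert space and let $A,C,v$ satisfy (2.1). The following are equivalent:*

(i) *$\mathcal R(A)$ is closed;*

(ii) *for every $F$ with Lipschitz second derivative, $F(0)=0$, $F'(0)=A$ and $F''(0)(v,\cdot)=C$, Newton's method converges to $0$ from all points of some cone (1.3).*

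For the rest of the section $\mathcal R(A)$ is not closed. Each $x\in\Omega$ is uniquely of the form $t(v+z)$ with $0<t<\bar t$ and $z\in Z$. At such a point

$$F_Q'(x)=(A+tC)\bigl[I+J_t\bigl(\ell(\cdot)z+Q(z,\cdot)\bigr)\bigr].$$

The operator in brackets maps $Z$ into $Z$ and induces the identity on $E_1/Z$. So $F_Q'(x)$ is invertible exactly when $I+J_tQ(z,\cdot)$ is. For a quadratic map with root $0$, the Newton equation is $F'(x_k)x_{k+1}=\frac12F''(x_k,x_k)$. Substituting (3.2), we find that $z_k\in Z$ and

$$z_{k+1}=J_{t_k}\bigl(z_k-Q(z_k,\delta_k)\bigr). \tag{4.4}$$

In particular $Pz_k=Pz_0$.

We fix $t$ and study pairs $(Q,z_0)\in\mathcal Q\times Z$. A pair is *complete* if all its iterates are defined. It is *nondegenerate* if it is complete and $z_k\ne2z_i-z_{i+1}$ whenever $i\le k$.

**LEMMA 4.5.** *If $Q$ is of finite type and $z_0\in Z$, then $(\lambda Q,z_0)$ is complete for all but countably many real $\lambda$. The nondegenerate pairs with $Q$ of finite type are dense in $\mathcal Q\times Z$.*

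*Proof.* The operator $J_{t_k}Q(z_k,\cdot)$ has its range in a finite dimensional space independent of $\lambda$. By induction, $z_k$ and $\det(I+\lambda J_{t_k}Q(z_k,\cdot))$ are rational functions of $\lambda$ with no pole at $0$, where the determinant equals $1$. This proves the first assertion.

At $\lambda=0$ we have $z_k=U_kz_0$, where $U_k=J_{t_{k-1}}\cdots J_{t_0}$. In the commutative algebra generated by $I$ and the $J_s$, (2.3) gives $J_s\equiv I-(\bar t/s)D$ modulo $D^2$. Hence, for $i\le k$,

$$U_k-2U_i+U_{i+1}=-\gamma(I-HD)D$$

with $\gamma>0$ and $H$ bounded. Suppose this operator vanished on $Z$. Then $I-HD$ would vanish on $DZ=\mathcal R(D)$, and so on $X$. This would make $A=(A+\bar tC)D$ bounded below on $X$, which is false.

By Baire's theorem there is a dense set of $z_0\in Z$ lying in none of these countably many kernels. For such $z_0$, none of the rational functions $z_k-2z_i+z_{i+1}$ vanishes identically. So $(\lambda Q,z_0)$ is nondegenerate for all but countably many $\lambda$. □

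We next select functionals which observe (4.4) at widely separated scales. By Lemma 2.8 there are $s_\nu\to0$ and unit functionals $\xi_\nu=\zeta_\nu G_{s_\nu}\in N^\perp$ with $\|\zeta_\nu\|\le5$. They tend weakly to zero, because $G_s\to0$ strongly. After passing to a subsequence we may assume that $s_{\nu+1}/s_\nu\to0$, and that the Gram matrix of the $\xi_\nu$ is within $\frac12$ of the identity in norm. Applying $I-P$ to the dual basis gives vectors $e_\nu\in X$ with $\xi_\nu(e_\nu)=1$ and $\xi_\nu(e_{\nu'})=0$ for $\nu\ne\nu'$. Using (2.3) for the second line, we have

$$\begin{gathered}\sum_\nu\xi_\nu(x)^2\le2\|x\|^2,\qquad \Bigl\|\sum_\nu\alpha_\nu e_\nu\Bigr\|^2\le c\sum_\nu\alpha_\nu^2,\\ \|\xi_\nu J_r\|\le c\,r/s_\nu,\qquad \|\xi_\nu(I-J_r)\|\le c\,s_\nu/r\qquad(0<r\le\bar t).\end{gathered} \tag{4.6}$$

In particular $e_\nu\to0$ weakly.

The next lemma is the main step. It uses the fact that the triangular part of a bounded matrix need not be bounded [11]. The same fact underlies the sectorial operators without square function estimates of McIntosh and Yagi [14]. Here it makes the sum of the squares of the increments in (4.4) large, and a second quadratic term turns that sum into a drift.

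**LEMMA 4.7.** *For every $R>0$, the pairs having an iterate with $\operatorname{dist}(z_k,N)>R$ form a dense open subset of $\mathcal Q\times Z$.*

*Proof.* Openness is clear. Let $z^0\in Z$, and let $Q^0$ be of finite type with values in $\mathcal R(D)$. Such pairs $(Q^0,z^0)$ are dense, and $\|\xi_\nu Q^0\|\le cs_\nu$ by (4.6). Fix $\varepsilon\in(0,1)$. Given integers $m\ge2$ and $n\ge1$, label the $2m+2$ indices following $n$ as

$$a_1<b_1<a_2<b_2<\cdots<a_m<b_m<g<h.$$

Put $T_{ji}=1/(j-i+\frac12)$, and define the symmetric map $Q^1$ by

$$Q^1(x,x)=2\xi_g(x)\sum_{i,j=1}^mT_{ji}\,\xi_{a_i}(x)\,e_{b_j}+\sum_{j=1}^m\xi_{b_j}(x)^2\,e_h.$$

The Toeplitz matrix $(T_{ji})$ has a symbol of modulus $\pi$, so its norm is at most $\pi$. By (4.6), $\|Q^1\|$ is therefore bounded independently of $m$ and $n$. Set

$$Q=\lambda(Q^0+\varepsilon Q^1),\qquad z_0=z^0+\varepsilon e_g+\varepsilon m^{-1/2}\sum_{i=1}^me_{a_i}, \tag{4.8}$$

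where $\lambda$ is chosen by Lemma 4.5 so that $|\lambda-1|\le\varepsilon/n$ and the pair is complete. All the pairs (4.8) lie within $O(\varepsilon)$ of $(Q^0,z^0)$. It suffices to derive a contradiction from the assumption that each of them satisfies $\operatorname{dist}(z_k,N)\le R$ for all $k$.

Since $Pz_k=Pz_0$, this assumption bounds $\|z_k\|$ uniformly. Write $u_\nu(k)=\xi_\nu(z_k)$ and $\Delta u_\nu(k)=\xi_\nu(\delta_k)$. Define the integer $k_\nu$ by $2^{-k_\nu}t\le s_\nu<2^{1-k_\nu}t$. Applying $\xi_\nu$ to (4.4) and using (4.6), we obtain

$$|u_\nu(k)|\le c\,2^{k_\nu-k}\qquad(k\ge1), \tag{4.9}$$

$$\Delta u_\nu(k)=-\lambda\varepsilon\,\xi_\nu Q^1(z_k,\delta_k)+O(2^{k-k_\nu})\qquad(k\ge0). \tag{4.10}$$

The constants are independent of $m$, $n$, $\nu$ and $k$. Below, $o(1)$ refers to $n\to\infty$ with $m$ fixed. In this limit the numbers $k_\nu$ of the labeled indices, and the gaps between them, tend to infinity, and $\xi_\nu(z^0)\to0$. Let $k^*$ be the integer part of $(k_{b_m}+k_g)/2$.

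For $\nu=a_i$ and $\nu=g$ we have $\xi_\nu Q^1=0$. Hence $|\Delta u_\nu(k)|\le c2^{-|k-k_\nu|}$ for these indices. It follows that $u_g(k)=\varepsilon+o(1)$ uniformly for $k\le k^*$, with total variation $o(1)$ there. Also $u_{a_i}$ passes from $\varepsilon m^{-1/2}+o(1)$ to $0$, with its variation concentrated about $k_{a_i}$.

Let $L=\lceil\log_2m\rceil$. For $\nu=b_j$ we have

$$\xi_{b_j}Q^1(z_k,\delta_k)=\sum_iT_{ji}\bigl(u_g(k)\,\Delta u_{a_i}(k)+u_{a_i}(k)\,\Delta u_g(k)\bigr).$$

Sum (4.10) over $k<k_{b_j}-L$. Over this range the increments of $u_{a_i}$ add up to $-\varepsilon m^{-1/2}+o(1)$ if $i\le j$, and to $o(1)$ if $i>j$. Therefore

$$u_{b_j}(k_{b_j}-L)=\varepsilon^3m^{-1/2}\sum_{i\le j}T_{ji}+O(1/m)+o(1),$$

and $\sum_{i\le j}T_{ji}\ge\log j$. On the other hand, $u_{b_j}(k_{b_j}+L)=O(1/m)$ by (4.9).

Take $m$ large, and then $n$ large. For every $j\ge m/2$, the sequence $u_{b_j}$ then falls by at least $\frac12\varepsilon^3m^{-1/2}\log m$ in $2L$ steps. Since $L\le3\log m$, the Cauchy–Schwarz inequality gives

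$$\sum_{j=1}^m\sum_{k<k^*}(\Delta u_{b_j}(k))^2\ge\frac{\varepsilon^6(\log m)^2}{16L}\ge\frac{\varepsilon^6\log m}{48}. \tag{4.11}$$

Finally, $\xi_hQ^1(z_k,\delta_k)=\sum_ju_{b_j}(k)\Delta u_{b_j}(k)$, and $2u\Delta u=\Delta(u^2)-(\Delta u)^2$. Each $u_{b_j}$ is $o(1)$ both at $k=0$ and at $k=k^*$. Summing (4.10) for $\nu=h$ gives

$$u_h(k^*)=\frac{\lambda\varepsilon}2\sum_{j=1}^m\sum_{k<k^*}(\Delta u_{b_j}(k))^2+o(1)\ge\frac{\varepsilon^7\log m}{96}+o(1).$$

But $|u_h(k^*)|\le\operatorname{dist}(z_{k^*},N)\le R$. For large $m$ this is a contradiction. □

A large $z_k$ need not give a large $x_k$, because of the factor $2^{-k}$ in (3.2). It does, however, allow a small change in $Q$ to make the derivative nearly singular.

**LEMMA 4.12.** *For every $K>0$, the pairs having an iterate with $\|x_k\|>K$ are dense in $\mathcal Q\times Z$.*

*Proof.* Let $\varepsilon>0$. By Lemmas 4.5 and 4.7, any pair is within $\varepsilon$ of a nondegenerate pair $(Q,z_0)$ with $Q$ of finite type and $\operatorname{dist}(z_k,N)>1/\varepsilon$ for some $k$. Fix this pair and this $k$. The vectors $z_k-2z_i+z_{i+1}$, $i\le k$, are nonzero elements of $X$. So we can choose $\eta\in N^\perp$, vanishing at none of them, with $\eta(z_k)>\|\eta\|/\varepsilon$. After normalization,

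$$\|\eta\|<\varepsilon,\qquad \eta(z_k)=1,\qquad \eta(2z_i-z_{i+1})\ne1\quad(i\le k). \tag{4.13}$$

Define symmetric maps $Q^\nu$ and initial points $z_0^\nu$ by

$$Q^\nu(x,x)=\lambda_\nu\bigl(Q(x,x)-2\eta(x)\xi_\nu(x)e_\nu\bigr),\qquad z_0^\nu=z_0+\varepsilon e_\nu,$$

where $\lambda_\nu\to1$ is chosen to make each pair complete. For large $\nu$ these pairs lie within $c\varepsilon$ of $(Q,z_0)$, with $c$ depending only on (4.6). We claim that their iterates satisfy $\max_{i\le k+1}\|z_i^\nu\|\to\infty$. Since $k$ is fixed, this will prove the lemma.

If the claim fails, then along a subsequence $z_i^\nu$ converges weakly and $\xi_\nu(z_i^\nu)$ converges to a number $g_i$, for each $i\le k+1$. The map $Q$ is weakly continuous and $e_\nu\to0$ weakly. So the weak limits satisfy (4.4) for the pair $(Q,z_0)$, and hence they are the $z_i$.

Now apply $\xi_\nu$ to (4.4) for the perturbed pair. Since $\|\xi_\nu Q\|\to0$ and $\|\xi_\nu(I-J_{t_i})\|\to0$, the limit is $g_{i+1}-g_i=\eta(z_i)(g_{i+1}-g_i)+g_i\eta(\delta_i)$. That is,

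$$\bigl(1-\eta(z_i)\bigr)g_{i+1}=\bigl(1-\eta(2z_i-z_{i+1})\bigr)g_i,\qquad g_0=\varepsilon.$$

By (4.13) and induction, the right side is nonzero for every $i\le k$. The left side vanishes for $i=k$. This proves the claim. □

*Proof of Theorem 4.2.* For each positive integer $K$, let $\mathcal U_K$ be the set of $(Q,x_0)\in\mathcal Q\times\Omega$ for which some Newton iterate is defined and has norm greater than $K$. This set is open. It is dense by Lemma 4.12, since $t$ was arbitrary.

Let $\{O_j\}$ be a countable base of nonempty open subsets of $\Omega$. The projection of $\mathcal U_K\cap(\mathcal Q\times O_j)$ to $\mathcal Q$ is open and dense. Take $Q$ in the intersection of these projections over all $K$ and $j$. Then each set $\{x_0\mid(Q,x_0)\in\mathcal U_K\}$ is open and dense in $\Omega$. A point lying in all of them has iterates of arbitrarily large norm. In particular its Newton sequence does not terminate. □

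## 5. Acceleration of convergence.

We return to arbitrary Banach spaces and a general $F$ satisfying (1.2). To prevent the drift of Lemma 4.7, we keep the residuals close to multiples of the fixed vector $F(x_0)$. Put $r_0=F(x_0)$, and for $k=0,1,\cdots$ let

$$\begin{aligned}
p_k&=2F'(x_k)^{-1}r_k,\\
\eta_k&=\|p_k\|+\frac{\|F'(x_k)^{-1}(F(x_k)-r_k)\|+\|F'(x_k)^{-1}F(x_k-p_k)\|}{\|p_k\|},\\
q_k&=\eta_k^{1/5},\qquad r_{k+1}=q_k^2r_k,\qquad y_k=x_k-(1-q_k)p_k,\\
x_{k+1}&=y_k-F'(y_k)^{-1}\bigl(F(y_k)-r_{k+1}\bigr).
\end{aligned} \tag{5.1}$$

A step uses three values of $F$ and two of $F'$. It requires no knowledge of $v$, $N$ or $M$.

Shortening the doubled Newton step by a power of a small quantity is an idea of Kelley and Suresh [9]. Following a homotopy in a fractional power of its parameter is the basis of the endgames in [8], [15]. Without a closed range there is no power series to extrapolate. The quantity $\eta_k$ measures instead how far one may safely go.

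**THEOREM 5.2.** *Assume (1.2). For $\rho,\theta$ sufficiently small and $x_0\in W(\rho,\theta)$, the iterates (5.1) are all defined and*

$$\|x_{k+1}\|\le c(\rho+\theta)^{1/5}\|x_k\|\le\tfrac12\|x_k\|,\qquad k=0,1,\cdots. \tag{5.3}$$

*If $E_1$ is reflexive, then $\|x_{k+1}\|/\|x_k\|\to0$. If $\mathcal R(A)$ is closed, the same holds in any Banach space, and the R-order of convergence is at least $6/5$.*

In this section $c$, and the admissible $\rho$ and $\theta$, depend only on $M$, $\bar t$, $\|B\|$, the Lipschitz constant of $F''$ and the radius of the ball on which it holds. So even in finite dimensions (5.3) is independent of the smallest nonzero singular value of $F'(x^*)$.

We first describe the curve which the iterates follow.

**LEMMA 5.4.** *Let $x_0=t(v+z_0)$, with $\kappa=t+\|z_0\|$ sufficiently small, and put $b=F(x_0)/t^2$. For $0<s\le t$ the equation $F(x)=s^2b$ has a unique solution $x(s)=s(v+z(s))$ in $V_s$, and $\|z(s)\|\le c\kappa$. As $s\to0$, the function*

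$$\omega(s)=\|(I-J_s)z(s)\|$$

*tends to zero if $E_1$ is reflexive, and is $O(s)$ if $\mathcal R(A)$ is closed.*

*Proof.* Put $L_s=s(A+sC)^{-1}$. The solutions in $V_s$ correspond to the fixed points, in the ball $\|z\|\le\bar\theta$, of

$$\begin{aligned}\Phi_s(z)&=z-s^{-1}(A+sC)^{-1}\bigl(F(s(v+z))-s^2b\bigr)\\ &=L_s\bigl(b-\tfrac12Cv-\tfrac12B(z,z)\bigr)+O(s).\end{aligned}$$

By Lemma 2.5, $\Phi_s$ has Lipschitz constant $\frac12$ on this ball. Since $F(tv)=\frac12t^2Cv+O(t^3)$, (2.6) gives $|b-\frac12Cv|_t\le c\kappa/t$. Then (2.4) gives $\|\Phi_s(0)\|\le c\kappa$. The contraction principle proves the first assertion.

Let $E_1$ be reflexive. We have $L_s(A+\bar tC)=s(I-J_s)+\bar tJ_s$. By Lemma 2.7, $L_s$ therefore converges strongly to an operator with range in $N$. So $\Phi_s$ converges pointwise to a contraction $\Phi_0$ of the ball, whose fixed point $z_*$ lies in $N$. Thus

$$\omega(s)\le c\|z(s)-z_*\|\le2c\|\Phi_s(z_*)-\Phi_0(z_*)\|\to0.$$

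In any Banach space, the equation $F(x(s))=s^2b$ gives $Az(s)=O(s)$, with a constant depending on $x_0$. If $\mathcal R(A)$ is closed, it follows that $\omega(s)\le c\operatorname{dist}(z(s),N)=O(s)$. □

*Proof of Theorem 5.2.* Put $s_0=t$ and $s_{k+1}=q_ks_k$, so that $r_k=s_k^2b$. Let $\varepsilon_k=\|x_k-x(s_k)\|/s_k$. Then $\varepsilon_0=0$. We assume $0<s_k\le t$ and $\varepsilon_k\le\kappa$, so that $x_k\in V_{s_k}$, and we drop the index $k$.

By (3.1),

$$F'(x)(x-p)=-Ax+2(F(x)-r)+O(s^3).$$

Hence (2.4) and (2.6) give $\|x-p\|\le cs(\varepsilon+\omega(s)+s)$. In particular $s/2\le\|p\|\le2s$. We also have $|F(x)-r|_s\le\frac32\varepsilon s$ and

$$|F(x-p)|_s\le|A(x-p)|_s+c\|x-p\|^2/s\le c\|x-p\|.$$

Therefore

$$s/2\le\eta\le c\bigl(\varepsilon+\omega(s)+s\bigr)\le c\kappa, \tag{5.5}$$

and $0<q<1$ if $\kappa$ is small.

For $0\le\tau\le1$ put $y(\tau)=x-(1-\tau)p$ and $g(\tau)=F(y(\tau))-\tau^2r$. The definition of $p$ says that $g'(1)=0$, and $g''$ has Lipschitz constant $O(s^3)$. Hence

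$$g(\tau)=g(1)+(1-\tau)^2\bigl(g(0)-g(1)\bigr)+O(s^3).$$

The definition of $\eta$ gives $|g(0)|_s+|g(1)|_s\le c\eta s$. So $|g(\tau)|_s\le c\eta s$, and $|g(\tau)|_{\tau s}\le c\eta s/\tau$ by (2.4).

Suppose $q\le\tau\le1$ and $y(\tau)\in V_{\tau s}$. Since $g(\tau)=F(y(\tau))-F(x(\tau s))$, (2.6) yields

$$\frac{\|y(\tau)-x(\tau s)\|}{\tau s}\le\frac{c\eta}{\tau^2}\le c\eta^{3/5}. \tag{5.6}$$

For small $\kappa$ this implies $\|y(\tau)-\tau sv\|\le\frac12\bar\theta\tau s$. Now $y(1)=x\in V_s$. By continuity, $y(\tau)$ remains in $V_{\tau s}$ as $\tau$ decreases to $q$. So (5.6) holds at $y_k=y(q)$, and $\|F'(y_k)^{-1}\|\le c/(qs)$.

The last line of (5.1) is a Newton step for the equation $F(x)=F(x(qs))$. The usual quadratic estimate gives

$$\varepsilon_{k+1}\le c\eta_k^{6/5}. \tag{5.7}$$

By (5.5) this is at most $\kappa$ when $\kappa$ is small, which completes the induction. Since $\|x_k\|=s_k(1+O(\kappa))$, we have $\|x_{k+1}\|\le2q_k\|x_k\|$, and (5.3) follows.

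From (5.5) and (5.7),

$$\eta_{k+1}\le c\bigl(\eta_k^{6/5}+\omega(s_{k+1})+s_{k+1}\bigr), \tag{5.8}$$

where $c\eta_k^{1/5}\le\frac12$ for small $\kappa$. In both cases of Lemma 5.4 we have $\omega(s_k)\to0$. Hence $\eta_k\to0$ and $q_k\to0$.

If $\mathcal R(A)$ is closed, then $\omega(s_{k+1})=O(s_{k+1})$, and $s_{k+1}=q_ks_k\le2\eta_k^{6/5}$. So (5.8) becomes $\eta_{k+1}=O(\eta_k^{6/5})$. Since $\|x_k\|\le4\eta_k$, the R-order is at least $6/5$. □

## 6. Limits on acceleration.

We now show that reflexivity and closed range cannot be dropped from the corresponding conclusions of Theorem 5.2, even if the method is changed within a wide class.

Let $F$ map a Banach space $E$ into itself. A *computation* from $x_0$ is a sequence of subspaces $S_n$, starting with $S_0=\operatorname{span}\{x_0,F(0)\}$. The space $S_{n+1}$ is obtained from $S_n$ by adjoining one vector of the form

$$F(x),\quad Tx\quad\text{or}\quad T^{-1}x,\qquad x\in S_n. \tag{6.1}$$

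Here $T$ is any linear combination of $I$ and of operators $F'(x')$ with $x'\in S_n$, and it must be invertible in the last case. If $E$ is a Hilbert space, the combination may also contain the adjoints $F'(x')^*$ and products of two such operators. The scalar coefficients may be chosen in any way, even with knowledge of $x^*$.

A method has *bounded cost* if, for some fixed integer $\nu$, its $k$th iterate lies in the space $S_{\nu k}$ of a computation. This class contains (1.1), (5.1), the schemes of [3, § 7], Anderson acceleration of Newton's method and the Levenberg–Marquardt method. For quadratic $F$ it also allows second derivatives, since $F''(x,\cdot)=F'(x)-F'(0)$. It does not allow spectral decompositions or access to individual coordinates.

**THEOREM 6.2.** *For each of the spaces $E=\ell^2$ and $E=\ell^\infty$ there is a quadratic map $F:E\to E$, with a unique root $x^*$ satisfying (1.2), which has the following property. Every cone (1.3) contains a point $x_0$ such that every computation from $x_0$ satisfies, for all large $n$,*

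(i) *$\operatorname{dist}(x^*,S_n)\ge e^{-n^3}$, if $E=\ell^2$;*

(ii) *$\operatorname{dist}(x^*,S_n)\ge e^{-Kn}$, with $K$ depending on $x_0$, if $E=\ell^\infty$.*

*From such a point no method of bounded cost has R-order greater than one in the first case, or converges R-superlinearly in the second.*

The proof compares the degree of a computed rational function with the number of oscillations of the root. The growth of degrees was used for lower bounds by Kung [10], and the oscillations of an iterated map by Telgarsky [17].

*Proof.* A vector of $E$ consists of a scalar $\sigma$ and a family $u$ of blocks, indexed by pairs $(l,m)$ of positive integers. For $\ell^\infty$ we use all pairs, and for $\ell^2$ only those with $l=m$. The block $(l,m)$ consists of real functions $u_0,\dots,u_m$ on the set of nodes

$$\Gamma_m=\{2\cos(i\pi/2^m)\mid0\le i\le2^m\}.$$

The scalar component of $F$ is $\sigma^2/2$. With $\vartheta=8^{-l}$, its components in the block $(l,m)$ at the node $a$ are

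$$(1+\sigma)u_0-\vartheta a,\qquad (\vartheta^j+\sigma)u_j-\vartheta u_{j-1}^2+2\vartheta^{2j+1}\quad(1\le j\le m). \tag{6.3}$$

This defines a continuous quadratic map in either norm. Put $w_0(a)=a$ and $w_j=w_{j-1}^2-2$. Then $|w_j|\le2$, and $w_m$ is alternately $2$ and $-2$ on $\Gamma_m$. The unique root is given by $\sigma=0$ and $u_j^*=\vartheta^{j+1}w_j$.

A null vector $v$ of $F'(x^*)$ has scalar component $1$ and block components

$$v_0=-\vartheta w_0,\qquad v_j=2\vartheta w_{j-1}v_{j-1}-\vartheta w_j.$$

By induction $|v_j|\le4\vartheta$, so $v\in E$. Its normalization plays no role.

On vectors with $\sigma=0$, the operator $F'(x^*+tv)$ acts at each node by a lower bidiagonal matrix. The diagonal entry in column $j$ is $\vartheta^j+t$, and the entry below it has modulus at most $\frac18(\vartheta^j+t)$. So this restriction has an inverse of norm at most $2/t$. Moreover $F'(x^*+tv)v=tF''(v,v)$, and $F''(v,v)$ has scalar component $1$. These two facts give (1.2).

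Both $x^*$ and $v$ are limits of vectors which vanish on all blocks with $l$ large. Every cone (1.3) is open, so it contains such a vector. We take this for $x_0$, and we work in one block $(l,m)$ on which $x_0$ vanishes.

Say that a nonzero polynomial $q$ *clears* a function $f$ on $\Gamma_m$ *in degree* $d$ if $\deg q\le d$ and $qf$ agrees on $\Gamma_m$ with a polynomial of degree at most $d$. If $q$ and $q'$ clear $f$ and $f'$ in degrees $d$ and $d'$, then $qq'$ clears $f$, $f'$ and $ff'$ in degree $d+d'$. The constant $1$ clears all components of $S_0$ in degree $1$.

Suppose the component $u_m$ of a vector $x$ is cleared by $q$ in degree $d<2^{m-1}$. We claim that

$$\|x-x^*\|\ge2\vartheta^{m+1}. \tag{6.4}$$

Otherwise $u_m$ alternates strictly in sign on $\Gamma_m$. The divided difference of $q^2u_m$ over all $2^m+1$ nodes is zero, and its terms all have one sign. So $q$ vanishes at every node, which is impossible. This proves (6.4).

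*Case* (ii). We show by induction on $n$ that, for each $j\le m$, some $q_j$ clears the components $0,\dots,j$ of all vectors in $S_n$ in degree $\binom{n+j}{n}$.

Since $F'$ is affine, an operator $T$ in (6.1) has the form

$$(Th)_j=\lambda_jh_j+h_\sigma u_j-2\vartheta u_{j-1}h_{j-1}.$$

Here $u$ comes from a vector of $S_n$, $h_\sigma$ is the scalar component of $h$, and the last term is absent for $j=0$. The numbers $\lambda_j$ do not depend on the node, and they are nonzero if $T$ is invertible. It follows that $q_0q_1\cdots q_j$ clears the components $0,\dots,j$ of each vector (6.1). For $T^{-1}x$ this is seen by forward substitution. The degree is $\sum_{i\le j}\binom{n+i}{n}=\binom{n+1+j}{n+1}$, as required.

Now fix a large $l$ and take $m=8n$. Then $\binom{9n}{n}\le(9e)^n<2^{m-1}$, and (6.4) gives (ii).

*Case* (i). Given a large $n$, take $l=m=\lceil2n\log_2n\rceil$, so that $(2m+3)^n<2^{m-1}$. We show for $n'\le n$ that one polynomial clears all components of $S_{n'}$ in degree $(2m+3)^{n'}$. Suppose $q$ does so, in degree $d$, for some $n'<n$.

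For $x=(\sigma,u)$ and $h=(h_\sigma,h_u)$, the block parts of $F'(x)h$ and $F'(x)^*h$ are $\Lambda(x)h_u+h_\sigma u$ and $\Lambda(x)^*h_u$. Here $\Lambda(x)$ acts node by node and is affine in $x$. Hence the block part of $Th$ is $\Lambda_Th_u+f$, where $\Lambda_T$ acts node by node. The vector $f$ lies in the space $Y$ spanned by all $u$, $\Lambda(x')u$ and $\Lambda(x')^*u$ with $x,x'\in S_{n'}$, and $\dim Y=O(n^2)$.

In our block, $q^2$ clears the entries of $\Lambda_T$ and the components of $Y$ in degree $2d$. So $q^3$ clears $F(x)$ and $Tx$ in degree $3d$.

If $T$ is invertible, it maps $\{0\}\times\ker\Lambda_T$ injectively into $\mathbb R\times Y$. So $\Lambda_T$ is singular at only $O(n^2)$ nodes, and at some node both $q$ and $\det\Lambda_T$ are nonzero. The polynomial matrix representing $q^2\Lambda_T$ therefore has a nonzero determinant $q'$. By Cramer's rule, $q'$ clears $T^{-1}x$ in degree $2(m+1)d$. Then $qq'$ clears $S_{n'+1}$ in degree $(2m+3)d$.

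This completes the induction. By (6.4), $\operatorname{dist}(x^*,S_n)\ge8^{-m(m+1)}\ge e^{-n^3}$ for large $n$. □

## 7. Examples.

We close with two equations which satisfy (1.2) and whose derivatives do not have closed range.

*Example 1* (Theorems 3.5, 4.2 and 5.2). On $\mathbb R\times H^1(\mathbb R^3)$ let $F$ be the gradient of

$$\Phi(\sigma,u)=\frac{\sigma^3}6+\frac12\int\bigl(|\nabla u|^2+\sigma u^2\bigr)-\frac14\int u^4. \tag{7.1}$$

The second equation of $F=0$ is $-\Delta u+\sigma u-u^3=0$, and the root $x^*=0$ lies at the bottom of the essential spectrum. The null space is spanned by $v=(1,0)$. Dilating a fixed function shows that $A$ is not bounded below on $H^1$, so $\mathcal R(A)$ is not closed. For $0<t\le1$ we have $F'(tv)\ge tI$. Hence, from a cone about $v$, Newton's method converges with ratio $\frac12$ and (5.1) converges superlinearly.

Now form the maps (4.1) with the same $A$ and $C$. Condition (2.1) holds for every $\bar t$, with a suitable $M$. If $\ell(x)\le0$, then $F_Q'(x)$ is a compact perturbation of the non-Fredholm operator $A+\ell(x)C$, so it is not invertible. Apply Theorem 4.2 with $\bar t=1,2,\cdots$. For a residual set of $Q$, the points from which Newton's method converges then form a meager subset of the entire space. For these same maps, (5.1) converges superlinearly from every point of a cone.

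*Example 2* (Theorem 5.2). On $\ell^\infty(\mathbb Z)$ let $(Ku)_j=\frac12(u_{j-1}+u_{j+1})$, and put

$$F(u)=u-\tfrac12K(\mathbf 1+u^2). \tag{7.2}$$

The root $x^*=\mathbf 1$ is the extinction probability of a critical branching random walk. Here $A=I-K$, and $N$ consists of the constants. The sequences $\cos(\varepsilon j)$, with $\varepsilon\to0$, show that $\mathcal R(A)$ is not closed. With $v=-\mathbf 1$ we have $F'(x^*+tv)=I-(1-t)K$, whose inverse has norm at most $1/t$ for $0<t\le1$. So (5.3) holds. The same cone and the same constants serve when $K$ is replaced by any finite or infinite stochastic matrix.
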